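# EXISTENCE OF 2-REGULAR EQUATIONS FOR POLYHEDRAL SETS AND FOR SPARSITY AND RANK CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Izmailov and Solodov showed that complementarity conditions can be written as an equation which has a Lipschitzian derivative and is 2-regular with respect to a dense set of tangent directions. We ask which other sets have an equation with this property at all their points, without auxiliary variables. For a finite union of convex polyhedra without isolated points, we prove that the only obstruction is topological. When it vanishes, the equation can be chosen piecewise quadratic, with a global square-root error bound. It follows that every cardinality constraint has such an equation, whereas the disjunction "$a=0$ or $b=0$" for $a,b\in\mathbf R^p$ has one only for $p=1,2,4,8$. We also determine all constraints $\operatorname{rank}X\le r$ on real matrices which have such an equation. The answer involves the Radon–Hurwitz numbers.

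**Key words:** $C^{1,1}$-mapping, 2-regularity, reformulation, disjunctive constraints, cardinality constraints, rank constraints.

**AMS subject classifications.** 90C30, 90C33, 47J07, 55S36.

## 1 Introduction

This paper deals with the inverse problem of the theory of 2-regularity: a set is given, and one looks for a 2-regular mapping which has it as its zero set.

We call $F:\mathbf R^n\to\mathbf R^m$, $m\ge1$, *admissible* if it is differentiable and $F'$ is locally Lipschitz continuous and everywhere directionally differentiable. Let $\bar x\in D=F^{-1}(0)$. The mapping $F$ is *regular* at $\bar x$ if $F'(\bar x)$ is onto. In general, let $P$ be a projector in $\mathbf R^m$ with kernel $\operatorname{im}F'(\bar x)$, and put

$$\Psi_2(h)=F'(\bar x)+(PF')'(\bar x;h),\qquad T_2=\{h\in\ker F'(\bar x)\mid (PF')'(\bar x;h)h=0\}.$$

Then $F$ is *2-regular at $\bar x$ with respect to $h$* if $\Psi_2(h)$ is onto. Izmailov and Solodov proved the following, extending results of [24, 4] for twice differentiable mappings.

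**Theorem 1.1** [17, Theorem 2.1, Remark 2.1] *The contingent cone to $D$ at $\bar x$ is contained in $T_2$. If $F$ is 2-regular at $\bar x$ with respect to $h\in T_2$, then $\operatorname{dist}(\bar x+th,D)=o(t)$ as $t\to0+$. If such elements $h$ are dense in $T_2$, then the tangent and contingent cones both equal $T_2$.*

The main application in [17] rests on the function

$$F(a,b)=2ab-(\min\{0,a+b\})^2, \tag{1.1}$$

whose zero set is $\{a\ge0,\ b\ge0,\ ab=0\}$. Through (1.1), complementarity constraints become equations to which the tangent cone theorem, the covering theorem and the optimality conditions of [17] apply. Which other constraints can be treated in this way? Every closed set is the zero set of a smooth function, so the issue lies entirely in the 2-regularity requirement.

In Sections 2 and 3 we answer the question for finite unions of convex polyhedra without isolated points. An equation exists exactly when the complement of the set can be mapped to a sphere with degree $\pm1$ around each facet. It can then be chosen piecewise quadratic, as (1.1) is. Section 4 reduces this condition to an orientation test when the codimension is at most two or the lower homology vanishes. Sections 5 and 6 give complete answers for block sparsity and for rank constraints. Some consequences are listed below, where $\|x\|_0$ is the number of nonzero components of $x\in\mathbf R^n$ and $1\le k<n$.

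| Constraint | A 2-regular equation exists |
|---|---|
| $\lVert x\rVert_0\le k$ | always |
| $x\ge0,\ \lVert x\rVert_0\le k$ | iff $n-k$ is odd |
| $a=0$ or $b=0$, where $a,b\in\mathbf R^p$ | iff $p\in\{1,2,4,8\}$ |
| $X\in\mathbf R^{p\times p}$ is singular, $p\ge2$ | always |
| $X\in\mathbf R^{p\times p}$ has rank at most one, $p\ge2$ | iff $p\in\{2,4,8\}$ |

The existence question does not seem to have been raised before. Tangent cones to these sets can be computed directly [26, 21], and cardinality constraints have a well-known reformulation with auxiliary variables [8]. The closest earlier work is topological. The problem of representing a smooth submanifold as a regular level set is studied in [5, 13], and zeros of piecewise linear mappings are related to extension problems for sphere-valued mappings in [11]. The use of such mappings is therefore not new. Our contribution is to show that, for the singular sets considered here, they produce equations satisfying a second-order regularity condition at every singular point, and to obtain the resulting classifications. Other borrowed ideas are credited where they are used.

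A set is called *polyhedral* if it is a finite union of closed convex polyhedra. A mapping is *piecewise affine* (*piecewise quadratic*) if its domain is a finite union of closed convex polyhedra on each of which it is a polynomial of degree at most one (two). We write $S^{k}$ for the $k$-sphere and $\gamma$ for the tautological bundle over a projective space or Grassmannian. The Radon–Hurwitz numbers enter through

$$a_p=2^{\phi(p)},\qquad \phi(p)=\#\{j\mid 0<j<p,\ j\equiv0,1,2,4 \bmod 8\},$$

so that $a_2=2$, $a_3=a_4=4$, $a_5=\dots=a_8=8$, $a_9=16$. For standard topology we refer to [14, 20, 22, 23]. We also need two theorems of Adams.

**Theorem 1.2** *(a)* [1] *If some continuous mapping $S^{p-1}\times S^{p-1}\to S^{p-1}$ has degree $\pm1$ in each variable, then $p\in\{1,2,4,8\}$.*

*(b)* [2, 3] *The group $\widetilde{KO}(\mathbf RP^{p-1})$ is cyclic of order $a_p$ with generator $\gamma-1$. A vector bundle over $\mathbf RP^{p-1}$ whose sphere bundle is fibre homotopy trivial represents zero in this group.*

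## 2 2-Regular Equations and Linking Mappings

We use the dense form of 2-regularity, which is the one used for complementarity constraints in [17, Section 6].

**Definition 2.1** *A* 2-regular equation *for $D\subset\mathbf R^n$ is an admissible mapping $F:\mathbf R^n\to\mathbf R^m$ with $F^{-1}(0)=D$ which, at every $\bar x\in D$, is 2-regular with respect to all elements of a dense subset of $T_2$.*

A point $a$ of a closed set $D$ is *smooth of codimension $m$* if, near $a$, the set $D$ is a $C^1$-submanifold of codimension $m$. A *meridian* at $a$ is the boundary of a closed $m$-dimensional ball which is centered at $a$, is transversal to $D$ there, and meets $D$ only at $a$.

A continuous mapping $u:\mathbf R^n\setminus D\to\mathbf R^m\setminus\{0\}$ has a degree on each meridian. (For $m=1$, the degree is $\pm1$ if $u$ changes sign and $0$ otherwise.) By homotopy invariance, the absolute value of this degree does not depend on the meridian at $a$ and is locally constant in $a$.

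**Definition 2.2** *We call $u$ a* linking mapping *for $D$ if the smooth points of codimension $m$ are dense in $D$ and $u$ has degree $\pm1$ on all meridians.*

It suffices to check the degree at a dense set of smooth points. We normalize $u$ to take values in $S^{m-1}$ when convenient. Our principal result is the following.

**Theorem 2.1** *Let $D\subset\mathbf R^n$ be a nonempty polyhedral set without isolated points, and let $m\ge1$. The following statements are equivalent.*

*(a) $D$ has a 2-regular equation $F:\mathbf R^n\to\mathbf R^m$.*

*(b) $D=G^{-1}(0)$ for a continuous mapping $G:\mathbf R^n\to\mathbf R^m$ which is continuously differentiable near, and regular at, each point of a dense subset of $D$.*

*(c) $D$ has a linking mapping with values in $\mathbf R^m\setminus\{0\}$.*

*(d) $D$ has a piecewise quadratic 2-regular equation $F:\mathbf R^n\to\mathbf R^m$ such that, for some $M>0$,*

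$$\operatorname{dist}(x,D)\le M\|F(x)\|^{1/2}\quad\forall\,x\in\mathbf R^n. \tag{2.1}$$

*The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) hold for every nonempty closed set without isolated points.*

In particular, the number of equations must equal the codimension of $D$. For local estimates of type (2.1) under 2-regularity assumptions, see [16].

**Remark 2.1** For cones, the obstruction is local. The proof of (a)$\Rightarrow$(b) works equally for an equation defined only on an open ball around the origin. Composing with a radial diffeomorphism of $\mathbf R^n$ onto that ball gives (b). Thus the negative results for cones below also exclude local equations at the origin.

The equivalence of (a) and (b) says that, for polyhedral sets, singularities of a generically regular equation can always be reduced to second order by changing the equation. This fails in the twice differentiable theory.

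**Example 2.1** Let $D=\{x\in\mathbf R^3\mid x_1x_2x_3=0\}$. Statement (b) holds, so $D$ has a piecewise quadratic 2-regular equation. But if $F$ vanishes on all two-dimensional coordinate planes and is twice differentiable at $0$, then $F'(0)=0$ and $F''(0)=0$. Such an $F$ is not 2-regular at $0$ with respect to any direction.

The implication (d)$\Rightarrow$(a) is trivial, and (c)$\Rightarrow$(d) is the subject of Section 3. We prove the other two here.

**Proof.** [of Theorem 2.1, (a)$\Rightarrow$(b)$\Rightarrow$(c).] Assume (a) and let $\bar x\in D$. Since $\bar x$ is not isolated, the contingent cone at $\bar x$ is nontrivial. By Theorem 1.1, there are $h\in T_2\setminus\{0\}$ with $\Psi_2(h)$ onto, and points $x(t)=\bar x+th+o(t)$ in $D$. Since $F'$ is locally Lipschitzian and $PF'(\bar x)=0$,

$$(I-P+t^{-1}P)F'(x(t))\to\Psi_2(h)\quad\text{as }t\to0+.$$

Hence $F$ is regular at $x(t)$ for small $t>0$, and (b) holds with $G=F$.

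Assume (b). Each point of the dense subset is smooth of codimension $m$, and the restriction of $G$ to a transversal through it is a local diffeomorphism. So the restriction of $G$ to $\mathbf R^n\setminus D$ is a linking mapping. ∎

## 3 Construction of Piecewise Quadratic Equations

We first build a piecewise affine equation, and then make it differentiable without changing its zero set. In this section $\|\cdot\|$ is the maximum norm, so the distance to a nonempty polyhedral set is piecewise affine.

**Lemma 3.1** *Under the assumptions of Theorem 2.1, suppose that (c) holds. Then there are a piecewise affine $G:\mathbf R^n\to\mathbf R^m$ and $c>0$ such that $G^{-1}(0)=D$,*

$$\|G(x)\|\ge c\operatorname{dist}(x,D)\quad\forall\,x\in\mathbf R^n,$$

*and $G$ is affine and regular near each point of a dense subset of $D$.*

**Proof.** We homogenize in order to deal with unbounded sets. Let $\Omega=\{\xi=(\xi_0,x)\mid\xi_0\ge0\}\subset\mathbf R^{n+1}$. Write $D$ as a finite union of nonempty polyhedra $\{Bx\le b\}$, and let $\hat D$ be the union of the corresponding cones $\{\xi\in\Omega\mid Bx\le\xi_0b\}$. This is the closure of the cone over $\{1\}\times D$. By Hoffman's bound [15],

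$$\operatorname{dist}(x,D)\le C_0\operatorname{dist}((1,x),\hat D) \tag{3.1}$$

for some $C_0>0$.

The set $\Omega\setminus\hat D$ is a manifold with boundary, so the inclusion of its interior is a homotopy equivalence. Hence there is a continuous $\hat u:\Omega\setminus\hat D\to\mathbf R^m\setminus\{0\}$ whose restriction to the interior is homotopic to $u(x/\xi_0)$, where $u$ is the linking mapping.

Choose a simplicial fan with support $\Omega$ in which $\hat D$ is a subfan, and let $\sigma$ range over the maximal cones of $\hat D$. The relative interior of $\sigma$ is open in $\hat D$, so it contains a point $(1,a)$ with $a$ smooth of codimension $m$. Thus $\operatorname{span}\sigma$ has an $m$-dimensional complement $Z_\sigma\subset\{\xi_0=0\}$.

Every point of $\Omega$ is a unique positive combination of the generators of the smallest cone of the fan containing it. Assign coefficient zero to all other generators, and let $\alpha_\sigma(\xi)$ be the smallest coefficient of $\xi$ at a generator of $\sigma$. The function $\alpha_\sigma$ is positive on the relative interior of $\sigma$ and vanishes on all other maximal cones of $\hat D$. Let $C$ be a common Lipschitz constant of these functions, fix $0<\eta<1/(2C)$, and put

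$$N_\sigma=\{y+z\mid y\in\sigma,\ z\in Z_\sigma,\ \|z\|\le\eta\,\alpha_\sigma(y)\}.$$

This convex polyhedral cone is a neighborhood of the relative interior of $\sigma$. If $y+z=y'+z'$ are the two decompositions of a point of $N_\sigma\cap N_\tau$, $\sigma\ne\tau$, then

$$\alpha_\sigma(y)+\alpha_\tau(y')\le2C\|y-y'\|\le2C\eta\,(\alpha_\sigma(y)+\alpha_\tau(y')),$$

which forces $z=z'=0$. Therefore $N_\sigma\cap\hat D=\sigma$, and the sets $N_\sigma\setminus\sigma$ are pairwise disjoint.

Let $b_\sigma$ be the sum of the generators of $\sigma$. The mapping $y+z\mapsto(y-\eta^{-1}\|z\|b_\sigma,\,z)$ is a homeomorphism of $N_\sigma\setminus\sigma$ onto $\sigma\times(Z_\sigma\setminus\{0\})$. So the inclusion into $N_\sigma\setminus\sigma$ of a small meridian parallel to $Z_\sigma$ is a homotopy equivalence. Since $\hat u$ has degree $\pm1$ on this meridian, it is homotopic on $N_\sigma\setminus\sigma$, through nonvanishing mappings, to a linear surjection $A_\sigma:\mathbf R^{n+1}\to\mathbf R^m$ with kernel $\operatorname{span}\sigma$.

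Now take a second simplicial fan on $\Omega$ in which $\hat D$ and all $N_\sigma$ are subfans. After a barycentric subdivision, every cone whose generators lie in $\hat D$ is contained in $\hat D$. For each cone, take the convex hull of its generators outside $\hat D$. These simplices form a finite complex $K\subset\Omega\setminus\hat D$, in which the sets $K\cap N_\sigma$ are disjoint subcomplexes.

By the homotopy extension property, $\hat u|_K$ can be deformed to a continuous $g:K\to\mathbf R^m\setminus\{0\}$ equal to $A_\sigma$ on each $K\cap N_\sigma$. Replace $g$ by its linear interpolant on a sufficiently fine subdivision of $K$. It still has no zeros and still equals $A_\sigma$ on $K\cap N_\sigma$. Extend it to $\mathbf R_+K$ by positive homogeneity.

Using the second fan, split each $\xi\in\Omega$ as $\xi'+\xi''$, where $\xi'$ collects the terms with generators in $\hat D$. Then $\xi'\in\hat D$ and $\xi''\in\mathbf R_+K$. The piecewise linear mapping $\hat G(\xi)=g(\xi'')$ vanishes on $\hat D$, and compactness of $K$ gives

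$$\|\hat G(\xi)\|\ge c_1\|\xi''\|\ge c_1\operatorname{dist}(\xi,\hat D)$$

with $c_1>0$. If $\xi\in N_\sigma$, then $\xi''\in N_\sigma$ and $\xi'\in N_\sigma\cap\hat D=\sigma$, so $\hat G(\xi)=A_\sigma\xi''=A_\sigma\xi$. Since $A_\sigma Z_\sigma=\mathbf R^m$ and (3.1) holds, $G(x)=\hat G(1,x)$ has the required properties. ∎

For the second step we assume the following.

(H1) $G:\mathbf R^n\to\mathbf R^m$ is piecewise affine, and $D=G^{-1}(0)$.

(H2) $E$ is a nonempty polyhedral set outside which $G$ is locally affine and regular, and $D\setminus E$ is dense in $D$.

Define

$$\rho(x)=\max\{\|G(x)\|,\operatorname{dist}(x,E)\},$$

and let $L\ge1$ be a Lipschitz constant for $G$ and $\rho$. Choose finitely many hyperplanes outside which $G$ and $\rho$ are locally affine, and a vector $v$, parallel to none of them, with $\|v\|\le1/(8L)$. Put

$$\omega(x,t)=\max\{0,\rho(x+tv)-|t|\},\qquad \bar G(x,t)=\tfrac12\big(G(x+tv)+G(x-tv)\big),$$

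$$\Phi_i=\max\{-\omega,\min\{\omega,\bar G_i\}\},\quad i=1,\dots,m,\qquad F(x)=\int_{-\infty}^{\infty}\Phi(x,t)\,dt. \tag{3.2}$$

This formula combines two familiar devices: averaging at a scale proportional to a distance [18], and gaining a derivative by integrating along a transversal line, as for box splines [6]. The symmetrization and truncation serve to preserve the zero set.

**Theorem 3.1** *Under (H1) and (H2), the mapping $F$ in (3.2) is a piecewise quadratic 2-regular equation for $D$. It is regular on $D\setminus E$, and*

$$\tfrac14\rho(x)\|G(x)\|\le\|F(x)\|\le5\rho(x)\|G(x)\|\quad\forall\,x\in\mathbf R^n. \tag{3.3}$$

**Proof.** From $|\rho(x+tv)-\rho(x)|\le|t|/8$ we obtain

$$\omega(x,t)=0\ \text{ if }|t|\ge2\rho(x),\qquad \omega(x,t)\ge\rho(x)/2\ \text{ if }|t|\le\rho(x)/4. \tag{3.4}$$

The mapping $\Phi$ is piecewise affine. It is locally affine outside finitely many hyperplanes of three kinds:

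- the hyperplane $t=0$;
- those on which $x\pm tv$ lies in one of the chosen hyperplanes of $\mathbf R^n$;
- those on which an affine piece of $\rho(x+tv)-|t|$ equals zero or an affine piece of $\pm\bar G_i$.

None is parallel to the $t$-axis. For the second kind this is the choice of $v$, and for the third the coefficient of $t$ has modulus at least $3/4$. So for every $x$, the mapping $\Phi$ is affine near $(x,t)$ for all but finitely many $t$. By (3.4) and dominated convergence, $F$ is continuously differentiable and $F'(x)=\int\partial_x\Phi(x,t)\,dt$.

Let $\tau_1(x)\le\dots\le\tau_l(x)$ be the heights of these hyperplanes above $x$. They are piecewise affine functions of $x$, and

$$F(x)=\tfrac12\sum_{j<l}\big(\tau_{j+1}(x)-\tau_j(x)\big)\big(\Phi(x,\tau_j(x))+\Phi(x,\tau_{j+1}(x))\big).$$

Hence $F$ is piecewise quadratic. Consequently $F'$ is piecewise affine, and $F$ is admissible.

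We next prove (3.3). Fix $x$, write $\rho=\rho(x)$, and choose $i$ with $|G_i(x)|=\|G(x)\|$. If $\rho=0$, then $F(x)=0$ by (3.4). Otherwise there are two cases.

Suppose $\|G(x)\|=\rho$. For $|t|\le2\rho$ we have $\|\bar G(x,t)-G(x)\|\le\rho/4$. Thus $\|\Phi(x,t)\|\le5\rho/4$, the function $\Phi_i(x,\cdot)$ does not change sign, and $|\Phi_i(x,t)|\ge\rho/2$ for $|t|\le\rho/4$. Integration gives (3.3).

Suppose $\operatorname{dist}(x,E)=\rho$. Then $G$ is affine on the open ball of radius $\rho$ around $x$, so $\bar G(x,t)=G(x)$ for $|t|\le2\rho$. Thus $\|\Phi(x,t)\|\le\|G(x)\|$, the function $\Phi_i(x,\cdot)$ does not change sign, and $|\Phi_i(x,t)|\ge\|G(x)\|/2$ for $|t|\le\rho/4$. Again (3.3) follows.

In particular, $F^{-1}(0)=D$.

Let $\bar x\in D\setminus E$. The function $\rho(\bar x+tv)-|t|$ is positive on a bounded open interval, of length $\lambda>0$ say, and negative outside its closure. For $t$ in this interval, $\Phi(\cdot,t)=G$ near $\bar x$. For $t$ outside its closure, $\Phi(\cdot,t)=0$ near $\bar x$. Therefore $F'(\bar x)=\lambda G'(\bar x)$. So $F$ is regular at $\bar x$, and hence 2-regular with respect to every direction.

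Finally, let $\bar x\in D\cap E$. By (3.3), $F(x)=O(\|x-\bar x\|^2)$, so $F'(\bar x)=0$ and $P=I$. Since $F'$ is piecewise affine, for all $h$ in some ball around $0$ we have

$$F'(\bar x+h)=\Psi_2(h),\qquad F(\bar x+h)=\tfrac12\Psi_2(h)h.$$

Such an $h$ belongs to $T_2$ exactly when $\bar x+h\in D$, and $\Psi_2(h)$ is onto when $\bar x+h\in D\setminus E$. By (H2) and homogeneity, the directions of 2-regularity are dense in $T_2$. ∎

**Proof.** [of Theorem 2.1, (c)$\Rightarrow$(d).] Take $G$ from Lemma 3.1, and a hyperplane arrangement on whose chambers $G$ is affine. The points near which $G$ fails to be affine and regular form a closed union of faces of this arrangement. Let $E$ be this set, or any singleton if this set is empty. Then (H1) and (H2) hold. Theorem 3.1 provides $F$, and (2.1) follows from $\|F\|\ge\|G\|^2/4$. ∎

**Example 3.1** Let $D$ be the graph of the normal cone mapping of a nonempty convex polyhedron in $\mathbf R^m$, and let $\Pi$ be the Euclidean projection onto that polyhedron. Then $D$ is the zero set of $G(a,b)=a-\Pi(a+b)$. This mapping is affine and regular wherever $\Pi$ is affine near $a+b$. Such points are dense in $D$, because $(a,b)\mapsto a+b$ maps $D$ homeomorphically onto $\mathbf R^m$. Thus (3.2) gives an analogue of (1.1) for variational inequalities over any convex polyhedron.

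## 4 An Orientation Criterion

Let $D$ be a nonempty finite union of convex polyhedra of dimension $d=n-m$, where $1\le d<n$. Subdivide $D$ into a finite polyhedral complex. Its oriented cells, bounded or not, generate a chain complex whose homology $H_*(D)$ is the Borel–Moore homology of $D$. Consider the condition

$$\text{the $d$-cells can be oriented so that their sum has zero boundary.} \tag{4.1}$$

**Theorem 4.1** *If $D$ has a 2-regular equation, then (4.1) holds. The converse is true if $m\le2$, or if $H_j(D)=0$ for all $j\le d-2$.*

**Proof.** Let $U=\mathbf R^n\setminus D$. For any coefficient group, Alexander duality gives

$$\tilde H^{i}(U)\cong H_{n-1-i}(D). \tag{4.2}$$

For $i=m-1$ and integer coefficients, the right-hand side is the group of $d$-cycles. The value of a class on the meridian of a $d$-cell is, up to sign, the coefficient of that cell in the corresponding cycle. So (4.1) holds exactly when some class $\kappa\in\tilde H^{m-1}(U)$ takes values $\pm1$ on all these meridians. A linking mapping gives such a class by pulling back a generator of $\tilde H^{m-1}(S^{m-1})$. By Theorem 2.1, this proves the first assertion.

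For the converse, it suffices to realize $\kappa$ by a mapping $U\to S^{m-1}$. If $m=1$, then $\kappa$ is represented by a locally constant integer function $j$, and $(-1)^j$ is a linking mapping. If $m=2$, every class in $H^1(U)$ comes from a mapping to $S^1$.

If $m\ge3$, triangulate $U$. A cocycle representing $\kappa$ defines a mapping of the $m$-skeleton to $S^{m-1}$. The obstructions to extending it, while keeping it fixed on the $(m-1)$-skeleton, lie in $H^i(U;\pi_{i-1}(S^{m-1}))$ for $i\ge m+1$. These groups vanish by (4.2) and the universal coefficient theorem. ∎

For instance, a union of finitely many rays from the origin in $\mathbf R^n$, $n\ge2$, has a 2-regular equation exactly when the number of rays is even. It is stressed in [17] that tangent rays need not occur in opposite pairs, as they do in the twice differentiable case. For unions of rays, parity is the only restriction that remains.

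The next result contains the zero set of (1.1) as the case $n=2$, $k=1$.

**Corollary 4.1** *For $1\le k<n$, the set $\{x\in\mathbf R^n\mid x\ge0,\ \|x\|_0\le k\}$ has a 2-regular equation if and only if $n-k$ is odd.*

**Proof.** This set is the cone over the $(k-1)$-skeleton of a simplex, so $H_j(D)=0$ for $j<k$. It remains to examine (4.1). Each $(k-1)$-cell lies in $n-k+1$ cells of dimension $k$, so $n-k$ must be odd.

Conversely, orient the cell with support $I$ by increasing indices and give it the sign $(-1)^{\sum_{i\in I}i}$. In the boundary of the resulting chain, a cell with support $J$, $|J|=k-1$, has coefficient

$$\pm\sum_{i\notin J}(-1)^{\,i-\#\{j\in J\mid j<i\}}=\pm\sum_{l=1}^{n-k+1}(-1)^l.$$

This is zero when $n-k$ is odd. ∎

## 5 Sparsity Constraints

Let $x=(x_1,\dots,x_N)$ with blocks $x_i\in\mathbf R^p$, let $1\le s<N$, and consider

$$D=\{x\mid\text{at least $s$ of the blocks $x_i$ vanish}\}. \tag{5.1}$$

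Its codimension is $m=ps$. For $p=1$ this is the cardinality constraint $\|x\|_0\le N-s$.

**Theorem 5.1** *The set (5.1) has a 2-regular equation if and only if $s\ge2$ or $p\in\{1,2,4,8\}$. In these cases the equation can be chosen piecewise quadratic and satisfying (2.1).*

**Proof.** By Theorem 2.1, we must decide whether a linking mapping exists on the complement $U$ of $D$. Fix a unit vector $e\in\mathbf R^p$.

Let $s=1$. If $u$ is a linking mapping, then $u(x_1,x_2,e,\dots,e)$, with $x_1,x_2\in S^{p-1}$, has degree $\pm1$ in each variable. Theorem 1.2(a) gives $p\in\{1,2,4,8\}$. For these $p$, the product $(\cdots(x_1x_2)\cdots)x_N$ of real numbers, complex numbers, quaternions or octonions is a linking mapping, since on $U$ it is a linear isomorphism in each block.

Let $s\ge2$. The points with exactly $s$ zero blocks are smooth and dense in $D$. At such a point, with set of zero blocks $J$, take the meridian obtained by varying these blocks. For $|I|=s$, define $u_I:U\to S^{m-1}$ by normalizing $(x_i)_{i\in I}$. Its degree on this meridian is $\pm1$ if $I=J$. It is $0$ otherwise, because some block in $I$ stays constant and nonzero. Hence it suffices to prove the following claim and apply it successively to all $I$, starting from a constant mapping.

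*For every continuous $u:U\to S^{m-1}$ and every $I$, there is a mapping $U\to S^{m-1}$ whose degree on each oriented meridian is the sum of the degrees of $u$ and $u_I$.*

Fix $i\in I$, and cover $U$ by its open subsets

$$O_1=\{x\mid\text{at most $s-2$ of the blocks $x_j$, $j\ne i$, vanish}\},\qquad O_2=\{x\in U\mid x_i\ne0\}.$$

The set $O_1$ contracts within $U$: move $x_i$ linearly to $e$, and then do the same with the other blocks one at a time. At most $s-1$ blocks vanish at any moment. So $u$ is null-homotopic on $O_1$. Also, $u_I$ is null-homotopic on $O_2$: in $(x_j)_{j\in I}$, first move one block other than $x_i$ to $e$, and then move the remaining blocks to $0$.

Choose sets $A_j\subset O_j$, closed in $U$, which still cover $U$. Cutting off the two null-homotopies by Urysohn functions, we deform $u$ to be equal to a base point on $A_1$, and $u_I$ to be equal to the same point on $A_2$. The deformed pair maps $U$ into $S^{m-1}\vee S^{m-1}$. Composing with the folding map onto $S^{m-1}$ adds the degrees, which proves the claim. ∎

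The addition argument was suggested by the wedge decompositions of complements of coordinate subspace arrangements [12].

By the argument of Example 2.1, no 2-regular equation for $\|x\|_0\le k$ with $2\le k<n$ is twice differentiable at the origin. The class of mappings introduced in [17] is therefore essential here.

Note also that (5.1) always satisfies (4.1), since each of its subspaces can be oriented. The case $N=2$, $s=1$, $p=3$ shows that (4.1) alone is not sufficient in codimension three.

## 6 Rank Constraints

We finally consider the non-polyhedral cones

$$D(p,q,r)=\{X\in\mathbf R^{p\times q}\mid\operatorname{rank}X\le r\},\qquad1\le r<p\le q.$$

The matrices $A$ of rank $r$ are dense in this set and smooth of codimension $m=(p-r)(q-r)$. The normal space at $A$ is $\nu_A=\{Y\mid A^TY=0,\ YA^T=0\}$. Since $\operatorname{rank}(A+Y)=r+\operatorname{rank}Y$ for $Y\in\nu_A$, the unit sphere in $A+\nu_A$ centered at $A$ is a meridian.

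**Theorem 6.1** *The set $D(p,q,r)$ has a 2-regular equation exactly in the following cases:*

*(a) $p=q=r+1$;*

*(b) $r=1$, $p=2$, and $q\in\{4,8\}$;*

*(c) $r=1$, $p\ge3$, and $a_p$ divides $p+q$.*

*In all other cases, even statement (b) of Theorem 2.1 fails.*

Thus the constraint $\operatorname{rank}X\le1$ has such an equation for $3\times5$ matrices, but not for $3\times3$ or $3\times4$ matrices. The divisibility in (c) is Davis's condition for $(S^{p-1}\times S^{q-1})/\pm1$ to be stably parallelizable [9, proof of Theorem 3.12]. The obstruction for $p=2$ is essentially that of Milnor and Spanier [19].

**Proof.** *Necessity.* By the last assertion of Theorem 2.1, it suffices to show that a linking mapping $u$ can exist only in the listed cases. We may assume $m\ge2$, since $m=1$ is case (a).

We begin with two observations. First, if $r\ge2$, then $X\mapsto u(\operatorname{diag}(X,1))$ is a linking mapping for $D(p-1,q-1,r-1)$, because this embedding takes normal spheres to normal spheres.

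Second, embed the Grassmannian $G_r(\mathbf R^p)$ in the matrices of rank $r$ by $W\mapsto(\Pi_W\ \ 0)$, where $\Pi_W$ is the orthogonal projector onto $W$. The normal spaces form the bundle $\nu=\gamma^\perp\otimes(\gamma^\perp\oplus\mathbf R^{q-p})$. In $KO$-theory,

$$\nu=(p-\gamma)(q-\gamma)=pq-(p+q)\gamma+\gamma\otimes\gamma. \tag{6.1}$$

The mapping $u$ sends the sphere bundle of $\nu$ to $S^{m-1}$ with degree $\pm1$ on each fibre. By Dold's theorem [10], a fibre-preserving mapping of bundles over a finite complex which is a homotopy equivalence on each fibre is a fibre homotopy equivalence. So this sphere bundle is fibre homotopy trivial. In particular, the total Stiefel–Whitney class is $w(\nu)=1$.

Let $r=1$. Then $\gamma\otimes\gamma$ is trivial, and (6.1) and Theorem 1.2(b) show that $a_p$ divides $p+q$. For $p\ge3$ this is (c).

For $r=1$ and $p=2$, regard an orthonormal pair $a,b\in\mathbf R^q$ as the rows of a matrix, and define a continuous $\mu:S^{q-1}\times S^{q-1}\to S^{q-1}$ by

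$$\mu(a,\ a\cos\theta+b\sin\theta)=(\cos\theta,\ u(a,b)\sin\theta),\qquad0\le\theta\le\pi.$$

In the second variable, $\mu$ is the suspension of $u$ on a meridian, so it has degree $\pm1$. It is constant on the diagonal, so its two degrees sum to zero. Theorem 1.2(a) gives $q\in\{2,4,8\}$, which is (a) or (b).

Let $r\ge2$. By the first observation, it suffices to show that $r=2$ forces $p=q=3$.

Suppose $r=2$ and $p\ge4$. The rank-one case applied to $D(p-1,q-1,1)$ shows that $4$ divides $p+q-2$. So $p+q=2k$ with $k$ odd. Restrict (6.1) to $G_2(\mathbf R^4)$, whose mod 2 cohomology is generated by the classes $w_1,w_2$ of $\gamma$, with relations $w_1^3=0$ and $w_2^2=w_1^2w_2$. Here $w_2^2\neq0$. The splitting principle gives $w(\gamma\otimes\gamma)=1+w_1^2$. Hence $w(\nu)=1$ implies

$$(1+w_1^2+w_2^2)^k=1+w_1^2.$$

In degree four this says $w_2^2=0$, a contradiction.

Suppose $r=2$ and $p=3<q$. The rank-one case gives $q\in\{5,9\}$. Restrict $u$ to the Stiefel manifold $V$ of $3\times q$ matrices with orthonormal rows. Fixing the first two rows gives a meridian, so $u$ pulls back the generator of $H^{q-3}(S^{q-3};\mathbf Z_2)$ to a nonzero class. By [7], the only nonzero class $x_{q-3}\in H^{q-3}(V;\mathbf Z_2)$ satisfies

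$$Sq^2x_{q-3}=\binom{q-3}{2}x_{q-1},\qquad x_{q-1}\ne0.$$

The coefficient is $1$ or $15$. Since $Sq^2$ vanishes on the cohomology of a sphere, this is again a contradiction.

*Sufficiency for $p=2$, $q\in\{2,4,8\}$.* Regard the rows $a,b$ as complex numbers, quaternions or octonions, and let $F(a,b)=\operatorname{Im}(a\bar b)\in\mathbf R^{q-1}$. Since $(a\bar b)b=|b|^2a$, this vanishes exactly when $a$ and $b$ are linearly dependent over $\mathbf R$. Multiplication by a nonzero element is bijective, so $F$ is regular away from the origin. At the origin, $\Psi_2(h)=F'(h)$ is onto for every $h\ne0$.

*Sufficiency in case (c).* Let $\Lambda\subset S^{pq-1}$ be the manifold of rank-one matrices of unit Frobenius norm. It has dimension $k=p+q-2$ and is diffeomorphic to $(S^{p-1}\times S^{q-1})/\pm1$, the sphere bundle of $q\gamma$ over $\mathbf RP^{p-1}$.

Embed $\mathbf RP^{p-1}$ in $S^{k+1}$, which is possible since $k+1\ge2p-1$. The normal bundle has rank $q$ and stable class $-p(\gamma-1)=q(\gamma-1)$. As $q>p-1$, it is isomorphic to $q\gamma$. Hence the boundary $\Lambda'$ of a tubular neighborhood is diffeomorphic to $\Lambda$, and it is the regular zero set of a smooth function on $S^{k+1}$.

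Regard $S^{k+1}$ as a coordinate sphere in $S^{pq-1}$. Extend this function and adjoin the $m-1$ coordinates vanishing on $S^{k+1}$. This represents $\Lambda'$ as the regular zero set of a smooth mapping $S^{pq-1}\to\mathbf R^m$.

Since $p\ge3$ and $4$ divides $p+q$, we have $(p-2)(q-2)\ge3$, that is, $pq-1\ge2k+2$. In this range any two smooth embeddings of a closed $k$-manifold in $S^{pq-1}$ are ambient isotopic [25, 14]. Hence $\Lambda$ is also the regular zero set of a smooth $f:S^{pq-1}\to\mathbf R^m$. Put

$$F(X)=\|X\|^2f(X/\|X\|),\qquad F(0)=0.$$

The derivative $F'$ is positively homogeneous of degree one and smooth away from $0$, so $F$ is admissible. Its zero set is $D(p,q,1)$, and it is regular at the nonzero points of this set. At the origin, $\Psi_2(h)=F'(h)$ and $\Psi_2(h)h=2F(h)$. So $F$ is 2-regular there with respect to every $h\in T_2\setminus\{0\}$.

*Sufficiency in case (a), $p\ge3$.* Let $y(X)$ be the vector of minors of order $p-2$, with the Euclidean norm, and let $Z=\{X\mid y(X)=0\}$. Define

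$$F(X)=\frac{\det X}{\|y(X)\|}\quad\text{for }X\notin Z,\qquad F=0\quad\text{on }Z.$$

Let $s_1\ge\dots\ge s_p$ be the singular values of $X$, and put $\pi_j=s_1\cdots s_j$, $\pi_0=1$. We write $\asymp$ for equality up to positive factors bounded above and below in terms of $p$.

The vector of minors of order $j$ has norm $\asymp\pi_j$, and each partial derivative of a minor is zero or, up to sign, a minor of one order less. Therefore, outside $Z$ and for $i=0,1,2$,

$$y^{(i)}=O(\pi_{p-2}s_{p-2}^{-i}),\qquad (1/\|y\|)^{(i)}=O(\pi_{p-2}^{-1}s_{p-2}^{-i}),\qquad {\det}^{(i)}=O(\pi_{p-2}s_{p-2}^{2-i}).$$

The product rule gives $F^{(i)}=O(s_{p-2}^{2-i})$. Since $s_{p-2}\asymp\operatorname{dist}(X,Z)$, the function $F$ is $C^1$, with $F'=0$ on $Z$ and $F''$ bounded outside $Z$. A segment either lies in the algebraic set $Z$ or meets it in finitely many points, so $F'$ is Lipschitzian. Being also semialgebraic, $F'$ is directionally differentiable. Moreover,

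$$|F(X)|\asymp s_{p-1}s_p\ \text{ for all }X,\qquad\|F'(X)\|\asymp s_{p-1}\ \text{ for singular }X. \tag{6.2}$$

Thus $F$ has the correct zero set and is regular at matrices of corank one.

Let $\bar X$ have corank $k\ge2$, so that $F'(\bar X)=0$. Orthogonal transformations on the left and right preserve $F$ up to sign. So we may assume $\bar X=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ invertible. For a direction $\Delta$, let $\Delta_0$ be its lower right $k\times k$ block. By block elimination, the $k$ smallest singular values of $\bar X+t\Delta$ are $t\,s_j(\Delta_0)+o(t)$. Since

$$F(\bar X+t\Delta)=\tfrac12t^2\Psi_2(\Delta)\Delta+o(t^2),$$

the first relation in (6.2) gives $T_2=\{\Delta\mid\det\Delta_0=0\}$.

The directions with $\operatorname{rank}\Delta_0=k-1$ are dense in this cone. For each of them, $\bar X+t\Delta$ is within $o(t)$ of a singular matrix whose singular value $s_{p-1}$ is at least $ct$, with $c>0$. By (6.2) and the Lipschitz continuity of $F'$, we get $\Psi_2(\Delta)\ne0$. Since $m=1$, this is 2-regularity with respect to $\Delta$. ∎

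We close with the limits of these results. For polyhedral sets without isolated points and for rank constraints, the linking condition is sufficient as well as necessary. For general closed sets it is not. The cusp $x_2^2=x_1^3$ satisfies statement (b) of Theorem 2.1. But 2-regularity with respect to its only tangent ray at the origin would make $\partial F/\partial x_2$ nonzero between the two branches near the origin, contrary to Rolle's theorem. A characterization for semialgebraic sets would therefore need a further condition, and we do not obtain one.

We also give no bound on the number of quadratic pieces in Theorem 2.1(d). Whether cardinality constraints have 2-regular equations which are as cheap to evaluate as (1.1) is left open.

## References

[1] J.F. Adams. On the non-existence of elements of Hopf invariant one. *Annals of Mathematics*, 72:20–104, 1960.

[2] J.F. Adams. Vector fields on spheres. *Annals of Mathematics*, 75:603–632, 1962.

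[3] J.F. Adams. On the groups $J(X)$, II. *Topology*, 3:137–171, 1965.

[4] E.R. Avakov. Extremum conditions for smooth problems with equality-type constraints. *USSR Computational Mathematics and Mathematical Physics*, 25:24–32, 1985.

[5] J. Bochnak and W. Kucharz. Complete intersections in differential topology and analytic geometry. *Bollettino della Unione Matematica Italiana B (6)*, 1, 1982.

[6] C. de Boor, K. Höllig, and S. Riemenschneider. *Box Splines.* Springer, New York, 1993.

[7] A. Borel. La cohomologie mod 2 de certains espaces homogènes. *Commentarii Mathematici Helvetici*, 27:165–197, 1953.

[8] O.P. Burdakov, C. Kanzow, and A. Schwartz. Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. *SIAM Journal on Optimization*, 26:397–425, 2016.

[9] D.M. Davis. Projective product spaces. *Journal of Topology*, 3:265–279, 2010. arXiv:0908.0525.

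[10] A. Dold. Partitions of unity in the theory of fibrations. *Annals of Mathematics*, 78:223–255, 1963.

[11] P. Franek and M. Krčál. Robust satisfiability of systems of equations. *Journal of the ACM*, 62, 2015. arXiv:1402.0858.

[12] J. Grbić and S. Theriault. The homotopy type of the complement of a coordinate subspace arrangement. *Topology*, 46:357–396, 2007.

[13] G. Hector and D. Peralta-Salas. Integrable embeddings and foliations. *American Journal of Mathematics*, 134:773–825, 2012.

[14] M.W. Hirsch. *Differential Topology.* Springer, New York, 1976.

[15] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[16] A.F. Izmailov and M.V. Solodov. Error bounds for 2-regular mappings with Lipschitzian derivatives and their applications. *Mathematical Programming*, 89:413–435, 2001.

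[17] A.F. Izmailov and M.V. Solodov. The theory of 2-regularity for mappings with Lipschitzian derivatives and its applications to optimality conditions. *Mathematics of Operations Research*, 27:614–635, 2002.

[18] G.M. Lieberman. Regularized distance and its applications. *Pacific Journal of Mathematics*, 117:329–352, 1985.

[19] J. Milnor and E. Spanier. Two remarks on fiber homotopy type. *Pacific Journal of Mathematics*, 10:585–590, 1960.

[20] J. Milnor and J. Stasheff. *Characteristic Classes.* Princeton University Press, 1974.

[21] G. Olikier, P. Mlinarić, P.-A. Absil, and A. Uschmajew. The tangent cone to the real determinantal variety: various expressions and a proof. arXiv:2504.11382, 2025.

[22] C.P. Rourke and B.J. Sanderson. *Introduction to Piecewise-Linear Topology.* Springer, Berlin, 1972.

[23] E.H. Spanier. *Algebraic Topology.* McGraw-Hill, New York, 1966.

[24] A.A. Tretyakov. Necessary and sufficient conditions for optimality of $p$-th order. *USSR Computational Mathematics and Mathematical Physics*, 24:123–127, 1984.

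[25] H. Whitney. Differentiable manifolds. *Annals of Mathematics*, 37:645–680, 1936.

[26] Z. Xiao and J.J. Ye. Optimality conditions and constraint qualifications for cardinality constrained optimization problems. arXiv:2209.08428, 2022.
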